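# Sign Compression Meets Unlimited Reuse: Upper and Lower Bounds for Sign-Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-bit gradient methods with error feedback or lazy aggregation keep their iterates in the linear span of the transmitted sign vectors. We ask how many such vectors are needed to find an $\varepsilon$-stationary point of an $L$-smooth nonconvex function on $\mathbb R^d$ with initial gap $\Delta$, when old vectors may be reused with arbitrary new coefficients. Put $K=L\Delta/\varepsilon^2$. For deterministic methods, and for $K$ between an absolute constant and $d/\ln d$, the answer is
$$\Theta\Big(K\,\frac{\log(d/K)}{\log\log(d/K)}\Big).$$
The lower bound allows unlimited gradient evaluations in the span, and holds for identical workers with bounded gradients. It extends to randomized methods with polynomially many evaluations when $K\le d/\ln^3d$ and $d$ is large. The upper bound repeatedly reuses a dictionary of sign vectors built from lines in finite affine planes. Both results concern linear decoding in fixed coordinates, rather than arbitrary codes.

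**Key words:** distributed learning; sign-based compression; lazy aggregation; lower bound

## 1 Introduction

In distributed learning, a server and $M$ workers solve
$$\min_{\omega\in\mathbb R^d}f(\omega),\qquad f=\sum_{m=1}^Mf_m. \tag{1}$$
Suppose that $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. Gradient Descent (GD) then finds an *$\varepsilon$-stationary point*, meaning $\|\nabla f(\omega)\|\le\varepsilon$, in $O(K)$ iterations, where
$$K:=L\Delta/\varepsilon^2 .$$
Each iteration transmits full-precision vectors.

Deng et al. [1] proposed two cheaper methods. In EF-SIGNGD, each upload is one scaled sign vector, and the compression error is carried forward. In LE-SIGNGD, a worker may also stay silent, and the server then reuses its previous message. For pairwise aligned local gradients, Ref. [1] states that both methods have the convergence order of GD. Its constants depend on the contraction factor of the scaled sign, which is $1/d$ in the worst case.

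One could try to improve these methods through better signs, scales, feedback or skipping rules. The server could also store every message and reweight all of them at each iteration. This paper bounds what all such changes together can achieve.

### 1.1 Related work

**Sign-based and lazy methods.** Majority vote [2], error feedback [3, 4] and lazy aggregation [5, 6] are the standard techniques. With the scaled sign, the guarantee of Ref. [4] gives $O(dK)$ sign vectors for one worker. Sending the binary digits of each gradient gives $O(K\log d)$. A constant number of bits per coordinate per step suffices with variable-length coding [7] or with the Kashin representation in a redundant frame [8]. These last two schemes do not form their iterates from sign vectors in the original coordinates.

**Lower bounds.** Carmon et al. [9] proved that $\Omega(K)$ gradient evaluations are necessary in high dimension. Huang et al. [10] proved compression-dependent bounds for a worst-case compressor, which do not apply to a freely designed sign code. Tao et al. [11] proved lower bounds for SignSGD itself. To our knowledge, no bound of larger order than $K$ was known for the whole class studied here. We take the chain structure and the technique of hidden orthonormal directions from Ref. [9].

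**Sums of sign vectors.** Guo et al. [12] analyzed greedy expansions in sign vectors. Zadeh and Constantinides [13] studied how well scalar alphabets preserve directions. A lemma of Goemans shows that a geometrically increasing sequence of subset sums of $k$ reals has length $O(k\log k)$. A matching example is attributed to Goldmann and builds on Håstad's Fourier construction [14]; see Ref. [15]. Our Lemma 1 and the first step in the proof of Lemma 3 adapt these known facts. Reuse is an additional difficulty, since a stored vector may serve every later iteration.

### 1.2 Our contribution

We study *sign-span methods* (Definition 1), whose query points lie in the span of the sign vectors chosen so far. For $A\ge1$, define the increasing function
$$\lambda(A):=\frac{\ln(16A)}{\ln\ln(16A)} .$$

(1) For $K$ between an absolute constant and $d$, every deterministic sign-span method needs $\Omega(K\lambda(d/K))$ sign vectors. The hard instances satisfy all three assumptions of Ref. [1]. A randomized version holds under a bound on the number of queries.

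(2) For $1\le K\le d$, a deterministic sign-span method uses $O(K\lambda(d\ln d/K))$ sign vectors. This matches the lower bound when $K\le d/\ln d$. For aligned local gradients, it can be run with worker uploads at an extra factor $O(M\ln 2M)$.

Thus the optimal deterministic overhead per GD step has order $\log d/\log\log d$ whenever $K$ is large and $K\le d^{1-\gamma}$, for fixed $\gamma>0$. At $K=d/\ln d$, it falls to order $\log\log d/\log\log\log d$.

**Notation:** Norms are Euclidean unless marked otherwise. A sign vector has entries in $\{\pm1\}$. The letters $c,C$ denote positive absolute constants, and $d\ge3$. For $\theta\in\mathbb R^k$, let
$$\Sigma(\theta):=\{\langle s,\theta\rangle:s\in\{\pm1\}^k\}.$$
A vector equals $\sum_{l=1}^k\theta_ls_l$ for some sign vectors $s_l$ exactly when all its entries belong to $\Sigma(\theta)$.

## 2 Sign Compression with Reused Vectors

This section defines the model and gives the upper bound. All proofs are in the Appendix.

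### 2.1 Algorithm development

**Definition 1** A *sign-span method* keeps a list of sign vectors in $\mathbb R^d$, initially empty. Each step does one of the following:

- It appends a sign vector to the list.
- It queries a point $\omega$ in the span of the list, and receives $f_m(\omega)$ and $\nabla f_m(\omega)$ for every $m$.

Steps may depend arbitrarily on earlier answers. In a randomized method, they depend measurably on these answers and a random seed. The *cost* is the length of the list at the first $\varepsilon$-stationary query, and is infinite if there is none.

EF-SIGNGD and LE-SIGNGD are sign-span methods whose lists consist of their uploads. They remain so under any change of step sizes, feedback or trigger. For majority vote, the list can consist of the broadcast vectors, so the cost counts iterations. Allowing $\operatorname{sign}(0)=0$ changes costs by at most a factor of two, because a vector in $\{-1,0,1\}^d$ is the average of two sign vectors.

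Gradients are expensive to represent when their entries have many different magnitudes. Our compressor removes the large entries with stored vectors. Identify a block of coordinates with a finite plane, and add the indicators of $n$ distinct lines through one point. The sum equals $n$ at that point and $0$ or $1$ elsewhere. If the lines are stored, we can therefore produce entries of many different heights in disjoint blocks. A single vector in $\{-1,0,1\}^d$ then cancels all the unwanted entries.

Lemma 2 below turns this observation into a dictionary $\mathcal D$ and a compressor $\mathcal C$.

**Algorithm 1** (sign descent with a reused dictionary)

1. Put $\mathcal D$ on the list. Set $\omega^0=0$ and $\nu=\lceil\log_2(2\sqrt M)\rceil$.
2. For $n=0,1,\dots$:
   - The server broadcasts $\omega^n$, and worker $m$ sets $e_m=\nabla f_m(\omega^n)$.
   - Each worker repeats $\nu$ times: upload $\mathcal C(e_m)$, then set $e_m\leftarrow e_m-\mathcal C(e_m)$.
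   - The server adds these messages to obtain $g^n$, and sets $\omega^{n+1}=\omega^n-g^n/L$.

### 2.2 Theoretical guarantee

We use the conditions of Ref. [1], with the initial gap made explicit.

**Assumption 1 (smoothness)** Each $f_m$ has a Lipschitz gradient, $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (boundedness)** Each $\nabla f_m$ is bounded on $\mathbb R^d$.

**Assumption 3 (alignment)** $\langle\nabla f_i(\omega),\nabla f_j(\omega)\rangle\ge0$ for all $i,j,\omega$.

The first lemma handles entries within a limited range of magnitudes.

**Lemma 1** For every $\Lambda\ge1$, there are $k=O(\lambda(\Lambda))$ and $\theta\in\mathbb R^k$ such that
$$\operatorname{dist}(t,\Sigma(\theta))\le\max\{|t|/4,\,1/\Lambda\}\qquad\text{for all }t\in[-1,1].$$

**Lemma 2 (reusable dictionary)** For $1\le K\le d$, there is a set $\mathcal D$ of at most $K+1$ sign vectors with the following property. Every $x\in\mathbb R^d$ has an approximation $\mathcal C(x)$ in the span of $\mathcal D$ and $O(\lambda(d\ln d/K))$ further sign vectors, such that
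$$\|\mathcal C(x)-x\|\le\|x\|/2 .$$

**Theorem 1** Let $1\le K\le d$. Under Assumptions 1 and 3, Algorithm 1 queries an $\varepsilon$-stationary point within $\lceil3K\rceil$ iterations. Its cost, including the dictionary, is
$$O\big(M\ln(2M)\,K\,\lambda(d\ln d/K)\big).$$
Applied to $f$ as a single worker, it is a sign-span method of cost $O(K\lambda(d\ln d/K))$, for every $M$ and under Assumption 1 alone.

**Remark 1** The coefficients do not conceal a long message. Apart from its new sign vectors, $\mathcal C(x)$ is described by the real number $\|x\|$ and $O(d/\ln d)$ bits.

## 3 Lower Bound for Sign-Span Methods

We now construct a problem on which $\Omega(K)$ directions must be found one after another, and each requires many new sign vectors.

### 3.1 Hard instance

We first need directions that remain expensive whatever has been stored. Let $T$ be a positive integer with $A:=d/T$ sufficiently large. Put
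$$J=\Big\lfloor\tfrac12\log_{36}A\Big\rfloor,\qquad k=\Big\lfloor\frac{J}{2\log_2(2J+1)}\Big\rfloor=\Theta(\lambda(A)). \tag{2}$$
For $1\le j\le J$, let
$$p_j=36^{-j},\qquad a_j=6^j/\sqrt{Jd}. \tag{3}$$
Let $u\in\mathbb R^d$ have independent entries. Each entry takes each of the values $\pm a_j$ with probability $p_j/2$, and is zero otherwise.

Call $u$ *hard for* a subspace $W$ if $\|u\|\le2$ and
$$\operatorname{dist}\big(u,\;W+\operatorname{span}(s_1,\dots,s_k)\big)>1/9$$
for all sign vectors $s_1,\dots,s_k$.

**Lemma 3** There is an absolute constant $A_0$ such that the following holds for $A\ge A_0$. For every fixed subspace $W$ of dimension at most $2kT$, the vector $u$ is hard for $W$ with probability at least $1-e^{-T\sqrt A/16}$.

The usual chain function reveals its next direction as soon as a query has a large inner product with the current one. This does not force an accurate approximation. We therefore build a chain that withholds the next direction until the approximation error is small.

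Let $v_1,\dots,v_T$ be orthonormal, and write $t_i=\langle x,v_i\rangle$. Let $P_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$, with $P_0=I$. With $r=1/80$, say that $x$ *opens link $j$* if
$$t_j\ge1/4\quad\text{and}\quad\|P_jx\|\le r. \tag{4}$$

**Lemma 4** There are absolute constants $c_0,C_0,C_1>0$ and $0<\tau<1/8$ as follows. Put $R=C_1\sqrt T$. Each orthonormal system $v_1,\dots,v_T$ determines a function $F:\mathbb R^d\to\mathbb R$ with these properties.

(a) $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0T$, and $\|\nabla F\|\le C_0\sqrt T$.

(b) $\|\nabla F(x)\|\ge c_0$ if $\|x\|\ge R$ or $t_T<1/2$.

(c) For $1\le j<T$, there is a function $F_j$ that depends on the system only through $v_1,\dots,v_j$. It has the same value and gradient as $F$ at $x$ in each of two cases:

- $\|x\|\ge R$;
- $x$ does not open link $j$, and $|t_i|<\tau$ for all $i>j$.

### 3.2 Complexity analysis

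**Theorem 2** There are absolute constants $c,K_0>0$ such that the following holds for $K_0\le K\le d$ and every $M\ge1$.

(i) For every deterministic sign-span method, some instance satisfying Assumptions 1–3 has cost greater than $cK\lambda(d/K)$. The number of queries is unrestricted.

(ii) For every randomized sign-span method making at most $Q\ge1$ queries, some instance satisfying Assumptions 1–3 has
$$\Pr\big[\text{cost}\le cK\lambda(d/K)\big]\le3QK\,e^{-c\sqrt{d/K}} .$$

In both cases, one can take $f_m=f/M$ and $\|\nabla f\|\le\sqrt{L\Delta}$.

If $K\le d/\ln d$, then $\lambda(d\ln d/K)\le\lambda((d/K)^2)\le2\lambda(d/K)$. The two theorems therefore give the following result.

**Corollary 1** For $K_0\le K\le d/\ln d$, the optimal worst-case cost of deterministic sign-span methods is $\Theta(K\lambda(d/K))$. This holds under Assumption 1, with or without Assumptions 2 and 3.

The same order is optimal for randomized methods with success probability $1/2$ and at most $d^q$ queries, provided that $q\ge2$ is fixed, $K_0\le K\le d/\ln^3d$, and $d$ is large in terms of $q$.

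**Remark 2** Theorem 2 also constrains uniform quantizers, such as that of Ref. [6]. A vector with entries in an arithmetic progression of $2^b$ terms is a combination of $b$ sign vectors and the all-ones vector. Hence, for $K_0\le K\le d$, a deterministic method whose queries are linear combinations of $U$ such messages needs $bU+1>cK\lambda(d/K)$.

## 4 Conclusion

For $K_0\le K\le d/\ln d$, deterministic sign-span methods have optimal cost $\Theta(K\lambda(d/K))$. Consequently, no deterministic feedback, skipping or reuse rule gives the methods of Ref. [1] a dimension-free bound of $O(K)$ uploads.

The results are asymptotic, and we have not optimized the constants. We leave open the exact order for $d/\ln d<K\le d$, and the best dependence on $M$ when only workers supply sign vectors.

## Appendix

### Proof of Lemma 1

Take an integer $b\ge4$, and put $g=2^b$, $n=g^2$ and $\beta=g/3>4$. Index the coordinates of $\mathbb R^n$ by $\xi\in\{\pm1\}^{2b}$. Write $\chi_S(\xi)=\prod_{i\in S}\xi_i$ and $\hat z(S)=\langle z,\chi_S\rangle/n$.

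List the sets of size at most $b$ as $S_1,\dots,S_H$, in order of nondecreasing size. Then $H\ge n/2$. Given positive weights with $w_{i+1}\le w_i/g$, define
$$\theta'=\frac1n\sum_{i=1}^Hw_i\chi_{S_i},\qquad\text{so that}\qquad\langle z,\theta'\rangle=\sum_{i=1}^Hw_i\hat z(S_i).$$
The choice $z=\chi_{\{1,\dots,2b\}}$ shows that $0\in\Sigma(\theta')$.

Suppose that $|t|\le w_i$. At least $b$ variables lie outside $S_i$, so some $\pm1$-valued function $h$ of these variables has mean within $1/g$ of $t/w_i$. For $z=\chi_{S_i}h$, the coefficient $\hat z(S_i)$ equals that mean. All other nonzero coefficients belong to proper supersets of $S_i$ and have absolute value at most one. Hence
$$\operatorname{dist}(t,\Sigma(\theta'))\le w_i/g+\sum_{l>i}w_l\le w_i/\beta. \tag{5}$$

Let $\theta\in\mathbb R^{2n}$ concatenate two such vectors, with weights $1,\beta^{-2},\beta^{-4},\dots$ and $\beta^{-1},\beta^{-3},\dots$. These weights are admissible because $\beta^2\ge g$.

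Suppose that $\beta^{-l-1}<|t|\le\beta^{-l}$ with $0\le l\le2H-2$. Apply Formula (5) with weight $\beta^{-l}$. Then apply it to the remainder with weight $\beta^{-l-1}$, which belongs to the other half of $\theta$. The final error is at most $\beta^{-l-2}\le|t|/4$.

If $|t|\le\beta^{1-2H}$, approximate $t$ by zero. We have $\beta^{2H-1}\ge(\sqrt n/3)^{n-1}$, which is at least $\Lambda$ for some admissible $n=O(\lambda(\Lambda))$. ■

### Proof of Lemma 2

We may assume $d=4^h$: pad with zeros, which increases $d$ by a factor less than four, and delete the extra coordinates at the end. Put $D=160h$. Let $B$ be the least power of two with $B\ge Dhd/K$.

**Step 1: permutations that separate coordinates.** A *cell of level $\ell$* is an integer interval $(s4^\ell,(s+1)4^\ell]$ in $\{1,\dots,d\}$, with $s$ an integer. A *request* is a sequence $(i_1,\ell_1),\dots,(i_n,\ell_n)$ with distinct coordinates $i_j$, levels $1\le\ell_j\le h$, and
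$$\sum_j4^{\ell_j}\le d/256 .$$
Under a permutation $\pi$, item $j$ occupies the cell of level $\ell_j$ that contains $\pi(i_j)$. It is *blocked* if $\pi(i_j)$ lies in the cell of an earlier item.

We claim that there are $D$ permutations for which every request of length $n$ has at most $nD/32$ blocked item–permutation pairs.

Choose the permutations independently and uniformly. For a fixed request, expose the positions in order. The earlier cells cover at most $d/256$ positions, including all positions already taken. Each pair is therefore blocked with conditional probability at most $1/256$. By the binomial tail bound, the request fails with probability at most
$$(e/8)^{nD/32}\le2^{-5hn}.$$
There are at most $(dh)^n\le2^{3hn}$ requests of length $n$. Since $\sum_{n\ge1}4^{-hn}<1$, the claim follows. Fix such permutations.

**Step 2: the dictionary.** For each $\ell\le h$ with $q=2^\ell\ge B$, identify every cell of level $\ell$ with the plane $\mathbb F_q^2$. Select $q/B$ directions and take all lines in those directions. This gives
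$$(d/q^2)(q/B)\,q=d/B$$
lines per level. Pulling them back by the $D$ permutations gives at most $Dhd/B\le K$ subsets of coordinates.

Let $\mathcal D$ consist of the all-ones vector $\mathbf 1$ and the vectors $2\cdot\mathbf 1_E-\mathbf 1$ for these subsets $E$. Its span contains every $\mathbf 1_E$.

**Step 3: large entries.** Put $\mathcal C(0)=0$, and otherwise scale so that $\|x\|=1$. Let
$$a=32B/\sqrt d,\qquad n_i=\lfloor|x_i|/a\rfloor .$$
When $n_i\ge1$, let $2^{\ell_i}$ be the least power of two that is at least $Bn_i$. Summing over these coordinates gives
$$\sum_i4^{\ell_i}\le4B^2\sum_in_i^2\le4B^2/a^2=d/256 .$$
List them in order of nonincreasing $|x_i|$. Every prefix of this list is a request.

Let $b_j$ be the fraction of permutations that block item $j$. Step 1 gives $\sum_{j\le n}b_j\le n/32$ for every prefix. Summation by parts then gives $\sum_jb_jx_{i_j}^2\le1/32$. Choose a permutation for which
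$$\sum_{i\text{ blocked}}x_i^2\le1/32. \tag{6}$$

The cells of unblocked items are disjoint. Indeed, if two cells meet, the later one is contained in the earlier one, so the later item is blocked.

For each unblocked coordinate $i$, choose $n_i\le2^{\ell_i}/B$ selected lines through its position in its cell. Their indicators sum to $n_i$ at $i$, to $0$ or $1$ elsewhere in the cell, and to zero outside. Multiply by $a\operatorname{sign}(x_i)$ and add. With $\mathbf e_i$ denoting the coordinate vectors, we obtain
$$x^\sharp:=a\sum_{i\text{ unblocked}}\operatorname{sign}(x_i)\,n_i\mathbf e_i=w-az,$$
where $w\in\operatorname{span}\mathcal D$ and $z\in\{-1,0,1\}^d$. Thus $x^\sharp$ needs only two new sign vectors.

**Step 4: remainders.** For all $i$, put $y_i=x_i-a\operatorname{sign}(x_i)n_i$. Then $\|y\|_\infty\le a$ and $\|y\|\le1$. Formula (6) gives $\|x-x^\sharp-y\|\le1/\sqrt{32}$.

Apply Lemma 1 with $\Lambda=256B$ to the entries of $y/a$. This gives a combination $y'$ of $O(\lambda(256B))$ sign vectors with
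$$\|y-y'\|^2\le\frac1{16}+d\Big(\frac a{256B}\Big)^2=\frac5{64}.$$
Set $\mathcal C(x)=x^\sharp+y'$. Its error is at most $1/\sqrt{32}+\sqrt5/8<1/2$. Since $B=O(d\ln^2d/K)$, the number of new sign vectors is $O(\lambda(d\ln d/K))$.

Finally, $w$ uses $\sum_in_i\le a^{-2}=O(d/\ln^4d)$ lines. Each is specified, with its sign, by $O(\ln d)$ bits. The remaining coefficients are fixed multiples of $\|x\|$. This proves Remark 1. ■

### Proof of Theorem 1

Assumption 3 gives $\sum_m\|\nabla f_m\|^2\le\|\nabla f\|^2$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\|g^n-\nabla f(\omega^n)\|\le2^{-\nu}\sum_m\|\nabla f_m(\omega^n)\|\le\tfrac12\|\nabla f(\omega^n)\|.$$
Smoothness now yields
$$f(\omega^{n+1})-f(\omega^n)\le\frac{\|g^n-\nabla f(\omega^n)\|^2-\|\nabla f(\omega^n)\|^2}{2L}\le-\frac{3}{8L}\|\nabla f(\omega^n)\|^2 .$$
Hence fewer than $8K/3$ iterates have gradient norm above $\varepsilon$. Each iteration calls $\mathcal C$ exactly $M\nu$ times, and the dictionary costs at most $K+1$.

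For the last statement, Definition 1 gives access to $\nabla f$, and Assumption 3 is automatic for one worker. ■

### Proof of Lemma 3

For $(w,\theta)\in W\times\mathbb R^k$, put
$$\rho_i(t)=\operatorname{dist}(t,\,w_i+\Sigma(\theta)).$$
For any sign vectors $s_l$, we have $\|u-w-\sum_l\theta_ls_l\|^2\ge\sum_i\rho_i(u_i)^2$. We bound this sum from below, uniformly in $(w,\theta)$.

**Step 1: few levels are covered.** Call level $j$ *covered* if $\Sigma(\theta)-\Sigma(\theta)$ meets $[a_j/2,3a_j/2]$. Suppose that $n$ levels are covered, and choose one such difference for each.

Each chosen difference is at least twice the previous one, so their $2^n$ subset sums are distinct. Each subset sum equals $2\langle z,\theta\rangle$ for some $z\in\{-n,\dots,n\}^k$. Therefore $2^n\le(2J+1)^k$, and Formula (2) gives $n\le J/2$.

**Step 2: few patterns arise from $W$.** Let
$$E_j(w,\theta)=\{i:\rho_i(0)\le a_j/4\}.$$
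This set is determined by the signs of the $H=2^{k+1}d$ affine functions $w_i+\langle s,\theta\rangle\pm a_j/4$. Their domain has dimension at most $p=3kT$.

The standard bound for hyperplane arrangements says that $H\ge p$ affine functions on $\mathbb R^p$ have at most $(2eH/p)^p$ sign patterns, zeros included. For each $j$, there are thus at most $\exp(CT\ln^2A)$ possible sets $E_j(w,\theta)$. This family does not depend on $u$.

**Step 3: concentration.** For a fixed set $E$ and level $j$, define
$$X(E,j)=\#\{i\in E:|u_i|=a_j\}+\#\{i\notin E:u_i=0\}.$$
This is a sum of $d$ independent indicators, each of mean at least $p_j$. Also, $dp_j\ge T\sqrt A$. Chernoff's inequality gives
$$\Pr[X(E,j)<dp_j/2]\le e^{-T\sqrt A/8}.$$
Likewise, the probability that more than $2dp_j$ entries have magnitude $a_j$ is at most $e^{-T\sqrt A/3}$.

Take a union bound over all levels and all sets from Step 2. For large $A_0$, none of these events occurs, with probability at least $1-e^{-T\sqrt A/16}$. In that case $\|u\|^2\le\sum_j2dp_ja_j^2=2$.

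**Step 4: the distance.** Assume this case, and fix $(w,\theta)$ and an uncovered level $j$. Every coordinate counted by $X(E_j(w,\theta),j)$ satisfies $\rho_i(u_i)>a_j/4$. For $i\notin E_j$, this is the definition of $E_j$. For $i\in E_j$, a failure would put points of $w_i+\Sigma(\theta)$ within $a_j/4$ of both $0$ and $u_i=\pm a_j$, which would cover level $j$.

For any $\rho\ge0$, the sum of $(a_j/4)^2$ over the levels with $a_j/4<\rho$ is at most $36\rho^2/35$. Consequently,
$$\sum_i\rho_i(u_i)^2\ge\frac{35}{36}\sum_{j\text{ uncovered}}\frac{dp_j}2\cdot\frac{a_j^2}{16}\ge\frac{35}{36\cdot64}>\frac1{81}.$$
■

### Proof of Lemma 4

**Construction.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\chi=1-\psi$. Fix a smooth, nonnegative, nondecreasing function $\Phi$ with $\Phi'=1$ on $[-1/2,1/2]$ and $\Phi'=0$ outside $[-1,1]$.

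For $1\le j<T$, define
$$\Gamma_j(x)=\psi(t_j)\;\psi\big(\|P_jx\|^2/r^2\big)\;\chi\Big(\sum_{i>j}\psi(2t_i)\Big).$$
Its support lies in the closed set
$$Z_j=\Big\{x:\ t_j\ge\tfrac14,\ \ \|P_jx\|\ge\tfrac r2,\ \ \sum_{i>j}\psi(2t_i)\le\tfrac12\Big\}.$$
On $Z_j$ we have $t_i<1/4$ for all $i>j$. Hence the sets $Z_j$ are pairwise disjoint.

The gradient and Hessian of $\Gamma_j$ are bounded in norm by an absolute constant $\gamma_0\ge1$. Such bounds are immediate for the first two factors. For the third, the nonnegative function $\kappa(t)=\psi(2t)$ satisfies $(\kappa')^2\le2\|\kappa''\|_\infty\kappa$. The gradient of $\sum_{i>j}\kappa(t_i)$ is therefore bounded wherever this sum is at most $1/2$. Its Hessian is diagonal in the $v_i$, with bounded entries.

Put $\tau=r/(16\gamma_0)$ and $b(t)=t\,\chi(t^2/(4\tau^2))$. Then $b(t)=t$ for $|t|\le\tau$, $b(t)=0$ for $|t|\ge2\tau$, and $|b|\le2\tau$. With $t_0=1$, define
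$$G(x)=\sum_{j=0}^{T-1}\psi(t_j)\Phi(t_{j+1})-\sum_{j=1}^{T-1}b(t_{j+1})\Gamma_j(x), \tag{7}$$
$$F(x)=H_R(\|x\|)-\chi(\|x\|^2/R^2)\,G(x). \tag{8}$$
Here $H_R(s)=s^2/2$ for $s\le R$, and $H_R(s)=Rs-R^2/2$ for $s\ge R$.

**Part (a).** The first sum in Eq. (7) has a tridiagonal Hessian with bounded entries. Near any point, at most one term of the second sum is nonzero. Thus
$$|G|\le CT,\qquad\|\nabla G\|\le C\sqrt T,\qquad\|\nabla^2G\|\le C.$$
The cutoff in Eq. (8) has gradient $O(1/R)$ and Hessian $O(1/R^2)$. For all $R\ge\sqrt T$, its product with $G$ therefore obeys the same three bounds with one absolute constant $C'$.

Fix $C_1=\max\{1,4C'\}$. The gradient of $H_R(\|x\|)$ is the projection of $x$ onto the ball of radius $R$, so it is $1$-Lipschitz and bounded by $R$. Part (a) follows.

**Part (b).** If $\|x\|\ge R/2$, then $\|\nabla F(x)\|\ge R/2-C'\sqrt T\ge1/4$. Otherwise, $F=\|\cdot\|^2/2-G$ near $x$, and there are two cases.

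First suppose that $x\in Z_j$ and $|t_{j+1}|\le2\tau$ for some $j$. In the first sum of Eq. (7), the terms of index greater than $j$ vanish near $x$. The other terms have gradients in $\operatorname{span}(v_1,\dots,v_{j+1})$. Therefore
$$P_{j+1}\nabla F(x)=P_{j+1}x+b(t_{j+1})P_{j+1}\nabla\Gamma_j(x).$$
Its norm is at least $r/2-2\tau-2\tau\gamma_0\ge r/4$.

In the remaining case, the second sum of Eq. (7) vanishes near $x$. Since $t_T<1/2$, there is a least $i\ge1$ with $t_i<1/2$. Then $\psi(t_{i-1})=1$, and
$$\langle\nabla F(x),v_i\rangle\le t_i-\Phi'(t_i)\le-1/2 .$$
So Part (b) holds with $c_0=r/4$.

**Part (c).** Define $G_j$ from Eq. (7) as follows. Keep the terms of index less than $j$ in both sums, truncate the inner sums in their factors $\Gamma$ at index $j$, and add $\psi(t_j)\Phi(0)$. Let $F_j$ be Eq. (8) with $G_j$ in place of $G$. It involves only $v_1,\dots,v_j$.

The points in the second case of Part (c) form an open set. On this set, all terms of index greater than $j$ vanish, as do the deleted parts of the inner sums. The two terms of index $j$ add up to
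$$\psi(t_j)\Big[\Phi(0)+t_{j+1}-t_{j+1}\,\psi\big(\|P_jx\|^2/r^2\big)\Big].$$
This equals $\psi(t_j)\Phi(0)$, because $t_j<1/4$ or $\|P_jx\|>r$. Thus $F=F_j$ on this open set.

Near any point with $\|x\|\ge R$, both functions equal $H_R(\|x\|)$. ■

### Proof of Theorem 2

**Scaling.** Enlarge $A_0$ so that $1\le k\le A/2$ whenever $A\ge A_0$. Put
$$c_1=\min\{c_0^2/(4C_0^2),\,1/A_0\},\qquad T=\lfloor c_1K\rfloor,\qquad K_0=2/c_1 .$$
Then $2\le T\le K$ and $A=d/T\ge\max\{A_0,d/K\}$.

With $\beta=2C_0\varepsilon/(c_0L)$ and $\alpha=2\varepsilon\beta/c_0$, set
$$f(\omega)=\alpha F(\omega/\beta),\qquad f_m=f/M .$$
By Lemma 4(a), Assumptions 1 and 2 hold and $\|\nabla f\|\le\sqrt{L\Delta}$. Assumption 3 holds because the workers are identical. Moreover, $\|\nabla F\|\ge c_0$ corresponds to $\|\nabla f\|\ge2\varepsilon$.

Scaling preserves spans, so we work with $F$. Put $N=k(T-1)$, which is at least $cK\lambda(d/K)$. Stop the method just before its list would exceed length $N$. We show that all its queries until then have $\|\nabla F\|\ge c_0$.

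**A run in stages.** Simulate the method, starting in stage $1$. In stage $j<T$, answer with $F_j$ every query that does not open link $j$. A query that opens link $j$ ends the stage and passes, unanswered, to stage $j+1$. The simulation stops if stage $T$ is reached.

Let $W_j$ be spanned by $v_1,\dots,v_{j-1}$ and the list at the start of stage $j$. Its dimension is at most $N+T\le2kT$. In both parts of the proof, we will have
$$v_j=\frac{u_j-w_j}{\|u_j-w_j\|},\qquad w_j\in W_j,\qquad\|u_j-w_j\|\le\|u_j\|. \tag{9}$$

*Claim.* If $u_j$ is hard for $W_j$, then stage $j$ cannot end until more than $k$ vectors have been appended during it.

Otherwise, some $x$ in a space $V=W_j+\operatorname{span}(s_1,\dots,s_k)$ opens link $j$. We have
$$t_jv_j=x-\sum_{i<j}t_iv_i-P_jx,$$
so Formula (4) gives $\operatorname{dist}(v_j,V)\le4r$. By Formula (9), $\operatorname{dist}(u_j,V)\le8r=1/10$. This contradicts hardness and proves the claim.

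Since $(k+1)(T-1)>N$, stage $T$ is never reached if each $u_j$ used is hard for $W_j$.

**Part (i).** At the start of stage $j$, choose $u_j$ hard for $W_j$, as Lemma 3 permits. Let $w_j$ be its orthogonal projection onto $W_j$, and define $v_j$ by Formula (9).

The run stops, or continues forever, in some stage $j^*<T$. In either case, its list is eventually constant. Complete $v_1,\dots,v_{j^*}$ to an orthonormal system of size $T$, using vectors orthogonal to the final list. This is possible because $N+T\le d$.

Every query answered in stage $j$ now has $t_i=0$ for all $i>j$. By Lemma 4(c), the simulation is the true run on $F$. By Lemma 4(b), every query has $\|\nabla F\|\ge c_0$. Hence the cost exceeds $N$.

**Part (ii).** Fix the seed. Draw independent copies $u_1,\dots,u_T$ of $u$, and let $v_j$ be the normalization of $P_{j-1}u_j$. If this vector is zero, choose a unit vector orthogonal to $v_1,\dots,v_{j-1}$ by a fixed measurable rule. If stage $j$ is never reached, put $W_j=\operatorname{span}(v_1,\dots,v_{j-1})$.

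The simulation before stage $j$ depends only on $u_1,\dots,u_{j-1}$, and so does $W_j$. By Lemma 3, every $u_j$ is hard for $W_j$, except with probability at most $Te^{-T\sqrt A/16}$. When they are all hard, Formula (9) holds and
$$\|P_{j-1}u_j\|>1/9\qquad(1\le j\le T). \tag{10}$$

Fix $n\le Q$ and $i\le T$. The vectors $u_1,\dots,u_{i-1}$ determine whether the $n$-th query $x$ is answered before stage $i$. If it is, they also determine $x$. Condition on these vectors, and suppose that $x$ is so answered and $\|x\|<R$.

The entries of $u_i$ are independent, centered and bounded by $a_J$, where $a_J^2\le1/(T\sqrt A)$. Hoeffding's inequality gives
$$\Pr\big[|\langle P_{i-1}x,u_i\rangle|\ge\tau/9\big]\le2\exp\Big(-\frac{\tau^2}{162R^2a_J^2}\Big)\le2e^{-c\sqrt A}.$$

Take a union bound over $n$ and $i$, and use Formula (10). Except with probability at most $3QTe^{-c\sqrt A}$, both of the following hold:

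- Stage $T$ is not reached.
- Every query answered in a stage $j$ has $\|x\|\ge R$, or has $|t_i|<\tau$ for all $i>j$.

By Lemma 4, the simulation is then the true run on $F$, and every query has $\|\nabla F\|\ge c_0$. So the cost exceeds $N$.

The probability bound holds for every seed. Averaging gives one fixed choice of $u_1,\dots,u_T$ for which it holds over the seed. Since $T\le K$ and $A\ge d/K$, Part (ii) follows. ■
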